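# Disconnected Sets of Contracting Recurrent Neural Networks: A Topological Obstruction to Convex Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex parametrizations of stable recurrent neural networks (RNNs) have become steadily less conservative. We ask whether one of them could contain every contracting network, and find a topological obstruction. For bounded inputs, any depth and any width above a fixed constant, the contracting tanh RNNs form infinitely many connected components, even when state-dependent metrics are allowed. ReLU networks are separated in the same way if the metric must vary continuously with the weights. The obstruction is a sequence of mod 2 indices built from the Hopf map. We also show that the space of bounded, unforced $C^1$ contracting models is connected exactly when the state dimension is at most two. Two applications follow: a width-independent error bound for identifying disturbance-robust models from state measurements, and infinitely many components of stabilizing "linear plus bounded" state feedbacks for every controllable discrete-time linear plant of order at least five. The results concern state-space models, not their input/output behaviours.

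**Keywords:** System Identification, Contraction, Stability, Recurrent Neural Network, Convex Parametrization, Hopf Map

## Notation

We write $|x|$ for the maximum norm, $Df$ for the Jacobian, $f^k$ for the $k$-fold composition of $f$, and $(f\times g)(x,y)=(f(x),g(y))$. A matrix is Schur if its spectral radius is below one. The map $\mathrm{sat}_R$ clips each coordinate to $[-R,R]$. The space $C^1_b$ consists of bounded $C^1$ maps with bounded derivative, with its usual norm. Piecewise affine maps are continuous and have finitely many pieces. The bracket $[k\le j]$ equals $1$ if $k\le j$ and $0$ otherwise.

## 1 Introduction

A common way to obtain a stable RNN is to train it within a set of models that are stable by construction. Miller and Hardt (2019) bound the spectral norm of the weights. Revay and Manchester (2019) introduced contracting implicit RNNs (ci-RNNs), a larger set that is jointly convex in the model and its contraction metric. More flexible convex and unconstrained parametrizations have followed (Revay et al., 2021; Barbara et al., 2025; Gokhale et al., 2026). Each rests on a sufficient condition for stability, so one may hope that a good enough condition would lose nothing.

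This question is tied to trainability. A convex or unconstrained parametrization has a connected image, and so does a continuous training trajectory. If the stable models are disconnected, then even an exact stability constraint confines such training to the component in which it started.

### 1.1 Contraction Analysis

Consider a model $x_{k+1}=f(x_k,u_k)$ that is Lipschitz in $x\in\mathbb R^n$, with inputs in a bounded set $\mathcal U\ni0$. We write $f(x)=f(x,0)$ for the unforced model. Following Lohmiller and Slotine (1998), the model is *contracting* if there are $\lambda<1$ and a continuous metric $M(x)\succ0$, with $M$ and $M^{-1}$ bounded, such that

$$
Df(x,u)^\top M(f(x,u))\,Df(x,u)\preceq\lambda M(x) \tag{1}
$$

for every $u\in\mathcal U$ and almost every $x$. Then $f$ contracts the Riemannian distance, so the unforced model has a fixed point $p$ with

$$
|f^k(x)-p|\le C\lambda^{k/2}|x-p|. \tag{2}
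$$

A ci-RNN with rate below one has a constant metric. State-dependent metrics allow very different behaviour.

**Example 1.** Collapsing the boundary of a ball in $\mathbb R^3$ to a point gives a 3-sphere. Let $f$ send this 3-sphere onto the boundary of the same ball by the Hopf map, with the collapsed point going to $p$. Put $f=p$ outside the ball. Then $f^2\equiv p$, so the initial state is forgotten in two steps. Nevertheless, the displacement $x-f(x)$ is topologically twisted. Our constructions are variants of this map.

### 1.2 Convex Parametrizations

Tobenkin et al. (2017) gave a convex set of implicit models that contains all stable linear systems. They identified the lack of a description of all stable nonlinear models as a main difficulty.

Connectivity is also studied in policy optimization. The stabilizing linear state feedbacks of a linear plant form a connected set. Full-order dynamic output feedback gives at most two components (Tang et al., 2023), while sparsity constraints can create exponentially many (Feng and Lavaei, 2020).

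The closest nonlinear results are positive and concern continuous time. Jongeneel and Schwan (2024) connect any two stable vector fields that have convex Lyapunov functions. They observe that such a field never points radially outwards. Our index is a topological count of the points where the discrete-time analogue of this property fails. Kvalheim (2025) proves that the globally asymptotically stable vector fields on $\mathbb R^n$ form a path-connected space for $n\ne4,5$, and for all $n$ when the equilibrium is hyperbolic. His compact-open topology allows features of the dynamics to escape to infinity, which cannot happen along the paths studied here.

### 1.3 Contributions

1. Contracting tanh RNNs of any depth and sufficiently large width form infinitely many components. No finite union of convex sets parametrizes them continuously. The same parametrization result holds for ReLU networks when the metric is also parametrized continuously (Theorem 1, Corollary 1).
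2. The unforced contracting models in $C^1_b$ form a connected space if and only if $n\le2$ (Theorem 2).
3. For $n\ge3$, there is a contracting system at a fixed distance from every $C^1$ or piecewise affine model on the same state space that tolerates a given disturbance level and is connected through stable models to a constant-metric model (Theorem 3).
4. For every controllable linear plant of order at least five, the stabilizing feedbacks consisting of a stabilizing linear gain plus a $C^1_b$ term form infinitely many path components (Theorem 4).

These results do not prevent a different realization, with hidden states, from reproducing the same input/output behaviour. We do not optimize the width threshold or claim that our indices distinguish all components.

## 2 Model Set

An RNN of depth $L$ and width $N$ is given by

$$
z^0=x,\qquad z^{\ell+1}=\phi(A_\ell z^\ell+B_\ell u+b_\ell),\qquad f_\theta(x,u)=z^L, \tag{3}
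$$

where $z^\ell\in\mathbb R^N$, $\theta$ collects the weights and biases, and $\phi$ is tanh or ReLU.

### 2.1 Paths of Stable Models

We call an unforced model *stable* if it has a fixed point that attracts every orbit, and it is $C^1$ near this point with a Schur Jacobian there. By (2), unforced $C^1$ contracting models are stable.

**Definition 1.** A jointly continuous family $f_\sigma:\mathbb R^n\to\mathbb R^n$, $\sigma\in[0,1]$, is a *stable path* if:

- **(P1)** Each $f_\sigma$ has a fixed point $p_\sigma$ that attracts every orbit.
- **(P2)** For each $\sigma_0$ there are a norm, a constant $\lambda<1$ and a neighbourhood of $p_{\sigma_0}$ on which $f_\sigma$ is $\lambda$-Lipschitz for all $\sigma$ near $\sigma_0$.
- **(P3)** The difference $f_\sigma-f_\sigma^\infty$ is uniformly bounded for some jointly continuous family $f_\sigma^\infty$ of positively homogeneous, uniformly Lipschitz maps whose orbits all converge to zero.

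Uniformly bounded families satisfy (P3) with $f_\sigma^\infty=0$. A path of contracting RNNs is *certified* if the weights and rate are continuous in $\sigma$ and the metric $M_\sigma(x)$ is jointly continuous.

**Lemma 1.** *The following are stable paths.*

*(a) Any family of stable maps $A_\sigma x+e_\sigma(x)$, where $A_\sigma$ is continuous and Schur, $e_\sigma$ is uniformly bounded, and $e_\sigma,De_\sigma$ are jointly continuous. This includes every continuous path of stable tanh RNNs.*

*(b) The unforced models along a certified path of ReLU RNNs.*

**Proof.** In (a), only (P2) needs checking. Choose a norm in which $\|Df_{\sigma_0}(p_{\sigma_0})\|<1$ and use continuity.

In (b), (P1) follows from (2). Near $(\sigma_0,p_{\sigma_0})$, both metrics in (1) are arbitrarily close to $M_{\sigma_0}(p_{\sigma_0})$, which gives (P2). For (P3), let $f^\infty_\sigma$ be the network with its biases removed. It differs from $f_\sigma$ by a uniformly bounded amount. Moreover $(f_\sigma^\infty)^k(v)=\lim_{r\to\infty}f_\sigma^k(rv)/r$, which tends to zero with $k$ by (2). ∎

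### 2.2 Settling Models

A stable map is *settling* if it is globally Lipschitz and $f^k\to p$ uniformly on $\mathbb R^n$. The next lemma builds a metric in the spirit of Meyers' (1967) converse to the contraction principle.

**Lemma 2.** *Let $f$ be settling and $C^1$ on a neighbourhood $O$ of $p$. There is $\varepsilon>0$ with the following property. Suppose the maps $g(\cdot,u)$ are uniformly Lipschitz, are within $\varepsilon$ of $f$ in $C^1(O)$, and are uniformly within $\varepsilon$ of $f$ on a set containing all values of $g$. Then $g$ is contracting and its unforced model is settling.*

**Proof.** Choose a norm $\|x\|=(x^\top Px)^{1/2}$, a radius $r$ and $0<\lambda<1$ such that the closed ball of radius $2r$ about $p$ lies in $O$ and $\|Df\|<\lambda$ on it. Choose $k_0$ so that $f^{k_0}(\mathbb R^n)$ lies in the ball of radius $r/2$.

For small $\varepsilon$, each $g(\cdot,u)$ is $\lambda$-Lipschitz on the $2r$-ball and preserves the $r$-ball. Since $f$ is Lipschitz, every trajectory of $g$ satisfies $\|x_{k_0+1}-f^{k_0}(x_1)\|\le C\varepsilon$. It therefore lies in the $r$-ball from time $k_0+1$ on. This proves that the unforced model is settling.

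Take a Lipschitz function $\chi$ with values in $[0,1]$, equal to $0$ on the $r$-ball and $1$ outside the open $2r$-ball. Let $V(x_0)$ be the supremum of $\sum_{k\ge0}\chi(x_k)$ over input sequences. Only the first $k_0+1$ terms contribute, so $V$ is bounded and Lipschitz. Also $V(g(x,u))\le V(x)-\chi(x)$. If $\Lambda\ge1$ is a Lipschitz constant for $g$, then $M(x)=(\Lambda/\lambda)^{2V(x)}P$ satisfies (1) with rate $\lambda^2$. ∎

A stable map in $C^1_b$ is settling, by compactness of the closure of its image. For unforced models in $C^1_b$, being stable, settling and contracting are therefore equivalent.

## 3 Method

### 3.1 An Index for Stable Models

We use the generalized degree of Gęba, Massabò and Vignoli (1986). A related $\mathbb Z_2$ index appears in one-parameter fixed point theory (Dimovski, 1994).

Let $\Omega\subset\mathbb R^{n+1}$ be open and let $H:\Omega\to\mathbb R^n$ be continuous with compact zero set. Collapse the complement of a relatively compact neighbourhood of the zeros, and the complement of a sufficiently small ball in the range. This gives a map $S^{n+1}\to S^n$. Its stable homotopy class is $\deg(H,\Omega)\in\pi_1^s=\mathbb Z_2$. The nonzero element is the class of the Hopf map $S^3\to S^2$ (Hatcher, 2002, Chapter 4). The degree has these standard properties:

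- **(D1)** It vanishes if there are no zeros, depends only on $H$ near its zeros, and is additive over disjoint open sets.
- **(D2)** It is invariant under homotopies whose zero set in $\Omega\times[0,1]$ is compact.
- **(D3)** It is unchanged by affine changes of variables in the domain, linear changes in the range, and replacing $H$ by $H\times\mathrm{id}$.
- **(D4)** If $\Omega$ is a box and $H$ extends continuously to its boundary without zeros, it is the stable class of $H/|H|:\partial\Omega\to S^{n-1}$.

For a map $f$ with a unique fixed point $p$, define

$$
\nu(f)=\deg\Big(x-p-t\,(f(x)-p),\ (\mathbb R^n\setminus\{p\})\times(0,1)\Big), \tag{4}
$$

provided the zero set is compact. If $f$ contracts a constant norm, there are no zeros, so $\nu(f^k)=0$ for every $k$.

**Lemma 3.** *Along a stable path, $\nu(f_\sigma^k)$ is defined and constant for each $k\ge1$.*

**Proof.** By (P2), any sufficiently small ball about $p_{\sigma_0}$ is preserved by $f_\sigma$ for $\sigma$ near $\sigma_0$. Thus $p_\sigma$ is continuous. Consider the solutions of

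$$
x-p_\sigma=t\,(f_\sigma^k(x)-p_\sigma),\qquad x\ne p_\sigma,\quad t,\sigma\in[0,1].
$$

There are none with $t=0$, and none with $t=1$ by (P1). By (P2) and compactness of $[0,1]$, they stay a positive distance from $p_\sigma$.

By (P3), $f_\sigma^k-(f_\sigma^\infty)^k$ is uniformly bounded. An unbounded sequence of solutions would therefore give, after normalization, a unit vector with $v=t(f_\sigma^\infty)^k(v)$. Its orbit under $f^\infty_\sigma$ would not converge to zero. Hence the solution set is compact. Translate by $p_\sigma$ and apply (D2). ∎

We will twice use the following *square rule*. Suppose $H:\mathbb R^n\times[0,1]^2\to\mathbb R^n$ is continuous and its zeros with $x\ne0$ form a compact set. Restricting $H$ to a path in the square gives a degree on $x\neq0$, provided the endpoints carry no such zeros. By (D1)–(D3), this degree depends only on the endpoints and is additive under concatenation.

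**Lemma 4.**

*(a) If $f,g$ are bounded and settling, then $\nu(f\times g)=\nu(f)+\nu(g)$.*

*(b) Let $a:\mathbb R^m\to\mathbb R^n$ and $b:\mathbb R^n\to\mathbb R^m$ be Lipschitz, with $a$ bounded. Suppose $a\circ b$ is settling with fixed point $p$, $b$ is $C^1$ near $p$, and $a$ is $C^1$ near $b(p)$. Then $b\circ a$ is bounded and settling, and $\nu(b\circ a)=\nu(a\circ b)$.*

*(c) Let $f$ be settling. If a Lipschitz map $g$ is sufficiently close to $f$, uniformly on $\mathbb R^n$ and in $C^1$ on a fixed neighbourhood of $p$, then $\nu(g^k)=\nu(f^k)$ whenever $f^k$ is bounded.*

**Proof.** (a) Place both fixed points at zero and apply the square rule to $(x-t_1f(x),\,y-t_2g(y))$. The diagonal gives $\nu(f\times g)$, and the edge $t_2=0$ gives $\nu(f)$. On the edge $t_1=1$, all zeros have $x=0$. Restrict to small $x$ and deform $x-f(x)$ to $x$ through $x-\sigma f(x)$. This edge therefore gives $\nu(g)$.

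(b) The identity $(b\circ a)^{k+1}=b\circ(a\circ b)^k\circ a$ gives uniform convergence. The two Jacobians have the same nonzero eigenvalues, so $b\circ a$ is settling. Put

$$
F_\sigma(x,y)=\big(a(w),\,b(a(w))\big),\qquad w=(1-\sigma)b(x)+\sigma y.
$$

These maps are uniformly bounded and take values in the graph of $b$, on which they act as $a\circ b$. Their Jacobians at $(p,b(p))$ are Schur, so they form a stable path. Scaling the second component of $F_0$ to zero gives a stable path to $(a\circ b)\times0$. Scaling the first component of $F_1$ gives one to $0\times(b\circ a)$. Apply Lemma 3 and (a).

(c) Lemma 2 and its proof apply to every $f_\sigma=f+\sigma(g-f)$. The iterates $f_\sigma^k$ are uniformly bounded because $f$ is Lipschitz and $f^k$ is bounded. They form a stable path. ∎

### 3.2 Twisted Models

The search for a nonzero index was suggested by the non-vanishing of the Nil-terms in the algebraic K-theory of spaces (Klein and Williams, 2008). No result from that theory is needed.

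Define a cube, its centre and a pyramid in $\mathbb R^3$:

$$
T=[7,9]\times[-1,1]^2,\qquad c=(8,0,0),\qquad Q=\{x:\max(|x_2|,|x_3|)\le x_1\le1\}.
$$

The surface $\partial Q$ is a 2-sphere containing the origin. By simplicial approximation, there is a piecewise affine map $h:\mathbb R^3\to\partial Q$ that vanishes outside a compact subset of the interior of $T$ and induces the Hopf class $T/\partial T\to\partial Q$.

Like any piecewise affine function, each coordinate of $h$ is a difference of two maxima of distinct affine functions. Translate $h$ slightly so that the functions within each maximum take distinct values at the origin. We fix this $h$ throughout.

For $j\ge1$ put

$$
s_j=9\cdot2^{j-1},\qquad R_j=10\cdot2^j,\qquad S_j=\tfrac12T+s_j\partial Q,
$$

and let $\psi(x)=x_1-\max(|x_2|,|x_3|)$.

**Lemma 5.**

*(a) On $S_j$ we have $\psi\ge3$ and $|x|<R_j$. The set $S_j$ is disjoint from $2^iT$ for every $i\ge0$.*

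*(b) Let $k\ge1$, and let $a:[0,1]\to(0,\infty)$ be continuous with $a(1)=2^{k-1}-\frac12$. Then*

$$
\deg\big(a(t)y-t\,s_jh(y),\ \operatorname{int}T\times(0,1)\big)=[k\le j].
$$

**Proof.** (a) Adding a point of $T/2$ increases $\psi$ by between $3$ and $5$. Since $\psi\ge0$ on $Q$, we get $\psi\ge3$ on $S_j$. Also $|x|\le s_j+4.5<R_j$ there.

The lateral faces of $Q$ have $\psi=0$ and so contribute points with $\psi\le5$, whereas $\psi\ge6$ on $2^iT$. The base contributes points with

$$
x_1\in[s_j+3.5,\ s_j+4.5]\subset(9\cdot2^{j-1},\ 7\cdot2^j),
$$

which is the gap between two consecutive cubes.

(b) Replace the first term by $a(t)y_\sigma$, where $y_\sigma=c+\sigma(y-c)\in T$. On the bottom and sides of $T\times[0,1]$ the map equals $a(t)y_\sigma\ne0$. On the top it equals

$$
2^{k-1}y_\sigma-\big(\tfrac12y_\sigma+s_jh(y)\big),
$$

which is nonzero by (a). Deform to $\sigma=0$, and then deform $a(t)$ linearly to $a(1)$.

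The boundary map now equals $v=a(1)c$ except on the top, where it equals $v-s_jh(y)$. Its class is that of $h$ followed by

$$
\partial Q\to S^2,\qquad z\mapsto\frac{v-s_jz}{|v-s_jz|}.
$$

Here $v=(8\cdot2^{k-1}-4,0,0)$. If $k\le j$, then $v$ is interior to $s_jQ$ and the last map is a homeomorphism. If $k>j$, then $v\notin s_jQ$, so the map extends over $Q$ and is null-homotopic. Apply (D4). ∎

Our basic models are saturated linear contractions, altered on one cube:

$$
f_j(x)=\tfrac12\,\mathrm{sat}_{R_j}(x)+s_jh(x). \tag{5}
$$

**Lemma 6.** *The map $f_j$ is bounded and settling. Moreover, $\nu(f_j^k)=1$ if and only if $k$ is odd and $k\le j$.*

**Proof.** An orbit that visits $T$ next lands in $S_j$. By Lemma 5(a), it is halved at each later step and never returns to $T$. The cubes $2^iT$ lie strictly inside the saturation region's bounding cube $[-R_j,R_j]^3$ for $i\le j$, and are disjoint from it for $i>j$. Thus an orbit visits $T$ at time $i$ exactly when it starts in $2^iT$ and $i\le j$. It follows that $f_j^k\to0$ uniformly. Near zero, $f_j(x)=x/2$.

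For $x=2^iy$ with $y\in T$ and $0\le i\le\min(k-1,j)$,

$$
x-tf_j^k(x)=2^{i+1-k}\Big[\big(2^{k-1}-\tfrac t2\big)y-t\,s_jh(y)\Big].
$$

Elsewhere $f_j^k(x)=2^{-k}\mathrm{sat}_{R_j}(x)$, which gives no zeros with $x\ne0$. By Lemma 5(b) and additivity, $\nu(f_j^k)=\min(k,j+1)\,[k\le j]\pmod 2$. ∎

### 3.3 Realization by Networks of Fixed Size

The number of affine pieces in (5) does not grow with $j$. The emulation of ReLU units by a fixed number of smooth units is known (Zhang et al., 2024). We include the argument because we need global and $C^1$ control.

**Lemma 7.** *For each $n\ge3$ there are an odd integer $q$ and a width $w$ with the following property. Let*

$$
e(x)=E_0\,\mathrm{sat}_R(x)+\sum_{i=1}^3E_i\,h(\Pi_ix),\qquad x\in\mathbb R^n,\quad R\ge10,
$$

*where each $\Pi_i$ selects three coordinates and the $E_i$ are matrices with at most $n$ rows. For any $d\ge q$, consider networks with $d$ hidden layers of width $w$ and an affine output. Then:*

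*(a) One such ReLU network equals $e$ and has no zero pre-activation at $x=0$.*

*(b) Such tanh networks approximate $e$ arbitrarily well, uniformly on $\mathbb R^n$ and in $C^1$ on a fixed neighbourhood of zero.*

**Proof.** We have $e=e\circ\mathrm{sat}_R$.

(a) The first layer computes $\mathrm{sat}_R(z)=\mathrm{ReLU}(z+R)-\mathrm{ReLU}(z-R)-R$. Later layers compute the maxima in $h$ successively, using $\max(a,b)=a+\mathrm{ReLU}(b-a)$. Our choice of $h$ excludes ties at the origin. Intermediate values are bounded, so they can be carried through further layers by units with large positive biases. Unused units have zero weights and bias $-1$. The size depends only on $h$ and $n$.

(b) First precompose $e$ with the layer $x\mapsto R'\tanh(x/R')$. As $R'\to\infty$ the result converges to $e$ uniformly, because $e=e\circ\mathrm{sat}_R$, and in $C^1$ near zero. For fixed $R'$ it remains to approximate the network from (a) on a compact cube.

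As $\beta\to\infty$, the function $z(1+\tanh\beta z)/2$ tends to $\mathrm{ReLU}(z)$ uniformly, and locally in $C^1$ away from zero. As $\eta\to0$,

$$
\frac{\tanh\eta z}{\eta}\to z,\qquad
\frac{\tanh(1+\eta z)+\tanh(1-\eta z)-2\tanh1}{\eta^2\tanh''(1)}\to z^2
$$

locally in $C^1$. Since $ab=((a+b)^2-(a-b)^2)/4$, two tanh layers of width at most four approximate each ReLU unit. The chain rule and the absence of zero pre-activations give $C^1$ convergence near zero. Any extra layers approximate the identity. Finally, take $q$ odd and large enough for both constructions. ∎

## 4 Results

### 4.1 Recurrent Networks

**Theorem 1.** *Let $\mathcal U$ be bounded and let $\phi$ be tanh or ReLU. There is a constant $N_0$ such that, for every $L\ge1$ and $N\ge N_0$, there are contracting RNNs $\theta_3,\theta_5,\theta_7,\dots$ of the form (3) with the following properties.*

*(a) For tanh, each $\theta_j$ has a neighbourhood of contracting RNNs. The $\theta_j$ lie in distinct connected components of the set of weights whose unforced model is stable. None of these components contains a model with a constant contraction metric. In particular, the contracting weights form infinitely many components.*

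*(b) For ReLU, no certified path joins two distinct $\theta_j$, or joins any $\theta_j$ to a model with a constant contraction metric.*

**Proof.** Take $q,w$ from Lemma 7 with $n=3$, and put $N_0=qw$. For odd $j\ge3$, Lemmas 2, 4(c) and 7 give a bounded settling network $g$ with $qL$ hidden layers and $\nu(g^k)=\nu(f_j^k)$ for all $k$. Each layer is smooth near the value it receives at the equilibrium.

Divide the layers into $q$ consecutive blocks $\Phi_1,\dots,\Phi_q$ of $L$ layers. Absorb the affine output of $g$ into the first layer of $\Phi_1$. Then

$$
F(z_1,\dots,z_q)=\big(\Phi_1(z_q),\Phi_2(z_1),\dots,\Phi_q(z_{q-1})\big)
$$

is an RNN of depth $L$ and width $N_0$. Append $N-N_0$ constant units to every layer, with zero weights and bias $-1$.

Write $g=\alpha_i\circ\beta_i$, where $\beta_i$ consists of the first $iL$ hidden layers. Then $F^q$ is the product of the $q$ maps $\beta_i\circ\alpha_i$ and a constant map. For $k\ge2$, apply Lemma 4(b) with $b=\beta_i$ and the bounded map $a=g^{k-1}\circ\alpha_i$. This shows that $(\beta_i\circ\alpha_i)^k$ is bounded and settling, with index $\nu(g^k)$. Hence $F$ is settling. Since $q$ is odd, Lemma 4(a) gives

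$$
\nu(F^{qk})=q\,\nu(g^k)=\nu(f_j^k),\qquad k\ge2. \tag{6}
$$

Choose any sufficiently small input matrices $B_\ell$ and call the result $\theta_j$. It is contracting by Lemma 2.

By (6) and Lemma 6, the index of the $qj$-th iterate is $1$ for $\theta_j$. It is $0$ for every $\theta_{j'}$ with $j'<j$, and for every constant-metric model. Lemmas 1 and 3 therefore exclude certified paths in (b) and paths of stable weights in (a).

Finally, every tanh RNN takes values in $[-1,1]^N$. Lemma 2 thus applies to small changes of all the weights. It gives the contracting neighbourhoods and shows that the set of stable weights is open. The components of that set are therefore its path components. ∎

The same networks serve at every width $N\ge N_0$. They cannot be connected by adding idle neurons and using these freely along the path.

**Corollary 1.** *Let $N\ge N_0$, and let a finite union of convex sets be mapped continuously to contracting RNNs of depth $L$ and width $N$. For ReLU, suppose the rate is continuous and the metric is jointly continuous in the parameter and state. Then the image omits all but finitely many $\theta_j$. For tanh, it omits a nonempty open set of contracting RNNs.*

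**Proof.** The sequence $(\nu(f_\theta^k))_{k\ge1}$ is constant on each convex set. It takes distinct values at the $\theta_j$, and for tanh it is constant near each of them. ∎

The corollary includes unconstrained parametrizations, whose domain is a Euclidean space. For ReLU networks, scaling the biases to zero shrinks the twist onto the origin, and (P2) fails in the limit. This is why we make no claim about ReLU paths without a continuous metric.

### 4.2 The Critical State Dimension

Let $\mathcal M_n$ be the set of all unforced contracting models in $C^1_b(\mathbb R^n,\mathbb R^n)$. It is open by Lemma 2.

**Theorem 2.** *The space $\mathcal M_n$ is path-connected for $n\le2$ and has infinitely many components for $n\ge3$.*

**Proof.** For $n\ge3$, take close tanh approximations of $f_1,f_3,f_5,\dots$ and form their products with the zero map on $\mathbb R^{n-3}$. By Lemmas 4 and 6 their index sequences differ, so Lemmas 1 and 3 separate them.

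Now let $n=2$ and $f\in\mathcal M_2$. We deform $f$ to a constant, first through continuous maps. The constants are connected to one another.

*A filtration.* Let $\Delta$ be a closed ball about $p$, in a suitable quadratic norm, on which $f$ is $\lambda$-Lipschitz with $\lambda<1$. Let $X_0$ be a closed disc whose interior contains $\Delta$ and the closure of $f(\mathbb R^2)$. There are compact connected surfaces with smooth boundary such that

$$
X_0\supset X_1\supset\dots\supset X_r=\Delta,\qquad f(X_i)\subset X_{i+1}.
$$

Indeed, successively take $X_{i+1}$ to be a thin neighbourhood of the connected set $f(X_i)\cup\Delta$ inside the interior of $X_i$. Fix $r$ with $f^{r-1}(X_0)\subset\Delta$. For sufficiently thin neighbourhoods, $X_{r-1}$ is close to $\Delta$ and so maps into $\Delta$.

A *hole* of a surface is a bounded component of its complement. For $i\le m$, let $X_i^m$ be $X_m$ together with those of its holes that are contained in $X_i$. Thus $X_m^m=X_m$, $X_0^m$ is a disc, and $X_{i+1}^m\subset X_i^m\subset X_i$. Also $X_i^{m+1}\subset X_i^m$, because a hole of $X_{m+1}$ lies in the disc $X_0^m$ and contains every hole of $X_m$ that it meets.

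We construct by induction on $m$ maps $g:X_0\to X_0$ satisfying

$$
g=f\text{ on }X_m,\qquad g(X_0)\subset X_0^m,\qquad g(X_i^m)\subset X_{i+1}^m\quad(i<m). \tag{7}
$$

Any such map sends every orbit into $\Delta$ within $r+1$ steps. For $m=0$ take $g=f$. We pass from $m$ to $m+1$ by a homotopy that preserves (7).

*The inductive step.* Let $W$ be a hole of $X_m$, and let $i<m$ be maximal with $W\subset X_i$. Its closure is a disc. Put $Y=X_{i+1}^m$ and $Y'=X_{i+1}^{m+1}\subset Y$. Then $g(\overline W)\subset Y$ and $g(\partial W)\subset X_{m+1}\subset Y'$.

Each hole of $Y'$ contains a point outside $X_{i+1}$, hence outside $Y$. Choose one such point in each hole. The plane with these points removed retracts onto $Y'$, giving a retraction $\rho:Y\to Y'$. The maps $g$ and $\rho\circ g$ agree on $\partial W$. A compact connected planar surface is homotopy equivalent to a graph, so $\pi_2(Y)=0$. The two maps of $\overline W$ are therefore homotopic in $Y$ relative to $\partial W$.

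Perform this homotopy in every hole. It preserves (7) and ends with $g(X_i^m)\subset X_{i+1}^{m+1}$ for all $i\le m$. Next precompose $g$ with a strong deformation retraction of the disc $X_0$ onto the disc $X_0^m$. This also preserves (7), and the final map satisfies (7) for $m+1$.

At $m=r$ we have $g(X_0)\subset\Delta$ and $g=f$ on $\Delta$. The maps $p+\sigma(g-p)$ join $g$ to the constant $p$.

*Smoothing.* Extend all these maps to $\mathbb R^2$ using the nearest-point projection $\pi$ onto $X_0$. Begin the path with the segment from $f$ to $f\circ\pi$. The whole path is continuous in the uniform norm and is uniformly equicontinuous. Each map fixes $p$ and is $\lambda$-Lipschitz on $\Delta$, and a fixed iterate of each sends $\mathbb R^2$ into $\Delta$.

Convolution with a sufficiently narrow mollifier gives a continuous path in $C^1_b$. Each smoothed map preserves a slightly smaller ball $\Delta'$ and is $\lambda$-Lipschitz there. By equicontinuity, a fixed iterate sends $\mathbb R^2$ into $\Delta'$. The smoothed path therefore lies in $\mathcal M_2$. Its first point is joined to $f$ by a segment, by Lemma 2.

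For $n=1$ the same proof applies with intervals $X_i$, which have no holes. ∎

### 4.3 System Identification

The obstruction also limits approximation when the state is measured and the model must tolerate process noise. For $n\ge3$ define the ReLU network

$$
f_\star(x)=\tfrac12\mathrm{sat}_{20}(x)+9\,\big(h(x_1,x_2,x_3),0\big).
$$

Call $g$ *$\delta$-robust* if $x_{k+1}=g(x_k)+w_k$ is contracting for inputs $|w_k|\le\delta$.

**Theorem 3.** *Let $n\ge3$ and $0<\delta\le1/8$. The system $f_\star$ is $\delta$-robust. Let $g:\mathbb R^n\to\mathbb R^n$ be any $\delta$-robust model, either $C^1$ or piecewise affine, that is joined by a stable path to a constant-metric contracting model. Then*

$$
\sup_{x\in\mathbb R^n}|g(x)-f_\star(x)|>\delta/3.
$$

**Proof.** *Robustness.* Only the first three coordinates need attention. The proof of Lemma 5(a), together with the fact that $\psi$ is 2-Lipschitz, gives $\operatorname{dist}(S_1,T)\ge1/2$. For $i\ge1$, points of $2^{-i}S_1$ have first coordinate at most $6.75$, so they are at least $1/4$ from $T$. Between visits to $T$, the accumulated disturbance is less than $2\delta\le1/4$. Hence a disturbed trajectory visits $T$ at most once, and remains in $\{|x|\le1/2\}$ after a uniformly bounded time. The metric construction of Lemma 2 applies with $P=I$ and $r=1$.

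*The bound.* Suppose $|g-f_\star|\le\varepsilon:=\delta/3$ everywhere. The same separation gives

$$
|x-f_\star(x)|\ge\min(|x|/2,\ 1/2). \tag{8}
$$

The fixed point $p$ of $g$ therefore satisfies $|p|\le2\varepsilon$. On the cube $O=\{|x|\le4\varepsilon\}$ we have $|g(x)|\le3\varepsilon$ and $|x-g(x)|\le3\varepsilon=\delta$. Every $x\in O$ is thus an equilibrium for an admissible constant disturbance. By (2), $Dg(x)$ is Schur wherever it exists in $O$, so $\det(I-tDg(x))>0$ for $t\in[0,1]$.

The map $H_t(x)=x-(1-t)p-tg(x)$ differs from the identity by at most $3\varepsilon$ on $O$. It therefore has no zeros on $\partial O$ and has Brouwer degree one. Each zero is isolated and has local degree at least one. In the piecewise affine case, this follows by counting preimages of a small generic value in the image of an adjacent piece, since all determinants are positive. Consequently $p$ is the only zero in $O$.

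We may thus compute $\nu(g)$ on $\{|x|>4\varepsilon\}\times(0,1)$. Consider there the homotopy

$$
x-(1-t)\sigma p-t\big(f_\star(x)+\sigma(g(x)-f_\star(x))\big).
$$

Its zeros are bounded. It has none on $|x|=4\varepsilon$ or at $t=0$, and none at $t=1$ by (8). Lemmas 4(a) and 6 now give $\nu(g)=\nu(f_\star)=1$. Lemma 3 gives $\nu(g)=0$, a contradiction. ∎

For example, consider a convex parametrization of $\delta$-robust state maps on $\mathbb R^n$ by tanh networks with affine outputs. If it contains the zero model, its worst-case one-step error on $f_\star$ exceeds $\delta/3$. This holds for every width, depth and training algorithm.

### 4.4 State Feedback

Consider the plant $x_{k+1}=Ax_k+Bu_k$ and feedback laws

$$
u=Kx+\kappa(x),\qquad A+BK\text{ Schur},\quad\kappa\in C^1_b, \tag{9}
$$

with the norm topology on $(K,\kappa)$. A law is *stabilizing* if the closed loop is stable with its equilibrium at the origin.

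**Theorem 4.** *If $(A,B)$ is controllable and $n\ge5$, the stabilizing laws (9) form infinitely many path components. Infinitely many of these contain laws in which $\kappa$ is a tanh network of one fixed architecture.*

**Proof.** By Heymann's (1968) lemma, there are $K_0$ and a vector $v$ such that $(A+BK_0,Bv)$ is controllable. After further linear feedback and a linear change of coordinates, the plant is a shift register. Its state consists of the last $n$ values of a freely chosen scalar sequence $y_\tau$. Put $Y_\tau=(y_{\tau-2},y_{\tau-1},y_\tau)$ and choose

$$
y_\tau=\tfrac12\mathrm{sat}_{R_j}(y_{\tau-3})+s_j\sum_{i=1}^3\gamma_{\tau-i}\,h_i(Y_{\tau-i}),\qquad\tau\ge1, \tag{10}
$$

where $h_i$ is the $i$-th coordinate of $h$. With $\gamma\equiv1$, this is a bounded function of the last five values. Call the resulting closed-loop map $G_j$.

To compute its index, fix $m=3k>n$ and allow $m$-periodic gains $\gamma_\tau\in[0,1]$. Let $P_\gamma$ be the state map from time $0$ to time $m$. These maps are uniformly bounded and agree with one stable linear map near zero.

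*Stability.* Say that a trajectory *fires* at $\tau$ if $Y_\tau\in T$. The coordinate ranges of $T$ prevent two firings from being one or two steps apart. A firing at $\tau\ge0$ therefore gives

$$
Y_{\tau+3}=\tfrac12Y_\tau+\gamma_\tau s_jh(Y_\tau).
$$

From then until the next firing, $Y$ evolves by $\Gamma(a,b,c)=(b,c,a/2)$. We have $\Gamma^{-3}=2I$, and $\psi<0$ on $\Gamma^{-1}T\cup\Gamma^{-2}T$. Together with Lemma 5(a), this gives

$$
\Gamma^{-i}T\cap S_j=\emptyset\quad(i\ge0),\qquad\Gamma^{-i}T\cap T=\emptyset\quad(i\ge1). \tag{11}
$$

Hence a firing at $\tau\ge0$ with gain one is the last firing. A sufficiently long interval without a firing of nonzero gain brings the state near zero, where it remains. So $P_\gamma$ is settling whenever all gains are $0$ or $1$, and $G_j$ is settling.

*The index.* For $\gamma\equiv0$, the map $P_\gamma$ contracts the maximum norm and has index zero. Switch on the $m$ gains one at a time. We claim that each switch changes the index by $[k\le j]$.

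For gains in $\{0,1\}$, shifting the time origin preserves the index. This follows from Lemma 4(b), since a composition of $m-1\ge n$ steps is bounded. We may therefore suppose that the gain being switched is $\gamma_0=t$, and write $P_t$ for the period map. By the square rule applied to $x-t_1P_{t_2}(x)$, the change of index is the degree of $x-P_t(x)$ on $x\ne0$.

Its zeros are nonzero periodic trajectories. Such a trajectory cannot fire with gain one, and must fire at time zero with $h(Y_0)\ne0$. Let $P_t'$ be the period map when all other gains are zero. A nonzero periodic trajectory of that system satisfies $Y_\tau=\Gamma^{\tau-m}Y_0$ for $3\le\tau\le m$. By (11), it fires only at multiples of $m$. Thus $x-P_t(x)$ and $x-P_t'(x)$ have the same zeros. They also agree near these zeros, because $T$ is closed.

Write $x=(x',Y_0)$. For $Y_0\in\operatorname{int}T$,

$$
x-P_t'(x)=\Big(x'-\xi(Y_0,t),\ \ 2^{1-k}\big[(2^{k-1}-\tfrac12)Y_0-t\,s_jh(Y_0)\big]\Big)
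$$

with $\xi$ continuous and bounded. Deform $\xi$ to zero and apply (D3) and Lemma 5(b). This proves the claim, so

$$
\nu(G_j^{3k})=3k\,[k\le j]\pmod2,\qquad 3k>n.
$$

For odd $j>n$ these index sequences are distinct. By Lemma 7(b), the feedback (10) with $\gamma\equiv1$ can be approximated by tanh networks of one architecture. Subtract their values at zero. Sufficiently close approximations are stabilizing by Lemma 2 and have the same indices by Lemma 4(c). Lemmas 1(a) and 3 place them in distinct path components. ∎
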